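\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Ast}{A_{*}}
\newcommand{\ALS}{\widehat{A}}
\newcommand{\Gamsb}{\Gamma_{\mathrm{sb}}}
\newcommand{\Gambar}{\overline{\Gamma}}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\avg}{avg}

\title{Learning Without Mixing in One Integral}
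\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Simchowitz, Mania, Tu, Jordan and Recht on the operator-norm error of least squares along a single trajectory. The proof covers both linear dynamical systems and general time series under a block martingale small-ball condition. It studies one random function, whose exponential has small mean at each point of a spherical shell, but has a large integral over the shell whenever the estimator is inaccurate. It needs no covering argument, no self-normalized tail inequality, and no bound on the smallest eigenvalue of the sample covariance. The resulting theorem is slightly stronger than the original: the small-ball probability $p$ enters through $1/p$ in place of $1/p^2$, and for linear systems $d\log(d/\delta)$ becomes $d+\log(1/\delta)$.
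\end{abstract}

\section{Introduction}

How accurately can the matrix $\Ast$ be recovered from one trajectory of the system $X_{t+1}=\Ast X_t+\eta_t$? \citet{simchowitz18} showed that the error of ordinary least squares (OLS) is controlled by how strongly the noise excites the system, whether or not the trajectory mixes. They derived this result (their Theorem~2.1) from a general theorem on regression with dependent covariates (their Theorem~2.4), which is now a standard tool in system identification.

The OLS error $\Delta=\ALS-\Ast$ solves the normal equations
\begin{equation}\label{eq:normal}
\Delta S=M,\qquad\text{where}\quad S:=\sum_{t=1}^T X_tX_t^\top,\quad M:=\sum_{t=1}^T\eta_tX_t^\top .
\end{equation}
The usual analysis factors $\Delta=(MS^{-1/2})S^{-1/2}$. This creates two problems, a bound on a self-normalized martingale and a lower bound on $S$, and each must be solved uniformly over all directions in $\R^d$.

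We show that the factorization can be skipped. By \eqref{eq:normal}, a large error produces a vector $w$ for which $|Mw|$ is large compared with $w^\top Sw$. For a fixed $w$, this is exponentially unlikely. On the other hand, one such $w$ comes with a whole ellipsoid of vectors that do almost as well on average. A single integration over $w$ sets these two facts against each other. Section~\ref{sec:results} states the results, and Sections~\ref{sec:cor} and~\ref{sec:proof} contain the complete proofs. Our tools are the tower property, Tonelli's theorem, and the inequalities of Jensen, Markov and Cauchy--Schwarz.

\subsection{Related Work}

The proof of \citet{simchowitz18} bounds $S$ from below with a blockwise Chernoff bound and a net. It controls $MS^{-1/2}$ by peeling over the size of the quadratic variation and taking two more nets. Later treatments, such as \citet{sarkar19}, handle $MS^{-1/2}$ with the self-normalized inequality of \citet{abbasi11}, which is proved by the method of mixtures \citep{delapena09}. The simplest proofs we know of comparable operator-norm bounds are those of \citet{ziemann22note}, for Gaussian processes, and of the tutorial by \citet{ziemann23}. Both follow this route. \citet{tu22} replace the net in the lower bound on $S$ by the PAC-Bayesian smoothing of \citet{oliveira16} and \citet{mourtada22}. All of these analyses treat the two factors separately. Sharper results are known for strictly stable systems \citep{jedra20,zhou26}; in particular, the first of these papers already obtains the dependence $d+\log(1/\delta)$ in that case.

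Two earlier arguments avoid a separate lower bound on $S$, and they are the closest to ours. In dimension one, \citet{bercu08}, building on \citet{delapena99}, use H\"older's inequality to bound the tail of the OLS error by the Laplace transform of $S$. The Cauchy--Schwarz step in our Lemma~\ref{lem:upper} is this idea. The scalar analyses of \citet{rantzer18} and of the appendix of \citet{simchowitz18} likewise place both sums in one exponent. In higher dimensions, \citet{ziemann24} gives a short Hellinger-distance analysis of Gaussian autoregression, following \citet{zhang06}. It bounds an expected weighted Frobenius error over finite classes, and extends to parametric classes by discretization under stability. It does not give the operator-norm theorem considered here.

Our other ingredients also have precedents. The function we study is an offset process in the sense of \citet{liang15}. Locating an estimator through exponential moments of its contrast is classical \citep{ibragimov81,golubev09}. Encoding small-ball behavior \citep{mendelson14} by a Laplace transform appears in \citet{mourtada22} and \citet{ziemanntu22}. Averaging around a data-dependent point, at the price of a volume ratio, is the elementary form of both the method of mixtures and PAC-Bayesian smoothing \citep{catoni07}. Our contribution is to apply this averaging once, to a function that detects the operator-norm error directly.

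\section{Results}\label{sec:results}

Given observations $Y_t=\Ast X_t+\eta_t$ with $X_t\in\R^d$ and $Y_t\in\R^n$, let
\[
\ALS\in\arg\min_{A\in\R^{n\times d}}\sum_{t=1}^T|Y_t-AX_t|^2 .
\]
Any measurable choice of minimizer is allowed, since we use only \eqref{eq:normal}. Section~\ref{sec:lds} treats linear systems, where $Y_t=X_{t+1}$, and Section~\ref{sec:general} treats the general case.

\medskip\noindent\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\opnorm{\cdot}$ for the operator norm, and $B_m$ for the closed unit ball of $\R^m$. The mean of a function over a set $K$ is $\avg_{h\in K}f(h):=\vol(K)^{-1}\int_Kf(h)\,dh$.

\subsection{Linear Dynamical Systems}\label{sec:lds}

Let $\Gamma_t:=\sum_{s=0}^{t-1}\Ast^s(\Ast^s)^\top$ be the controllability Gramian, so that $I=\Gamma_1\preceq\Gamma_2\preceq\cdots$.

\begin{thm}\label{thm:lds}
Let $X_0=0$ and $X_{t+1}=\Ast X_t+\eta_t$, where $\Ast\in\R^{d\times d}$ and the $\eta_t$ are i.i.d.\ $\calN(0,\sigma^2I)$ with $\sigma>0$. For $\delta\in(0,1)$ and an integer $1\le k\le T$, put
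\[
D:=d+\log(1/\delta)+\log\det(\Gamma_T\Gamma_k^{-1}).
\]
If $T/k\ge4200\,D$, then with probability at least $1-\delta$,
\[
\opnorm{\ALS-\Ast}\le270\sqrt{\frac{D}{T\lambda_{\min}(\Gamma_k)}} .
\]
\end{thm}

For $\delta<1/2$ we have $d+\log(1/\delta)\le3d\log(d/\delta)$, so this implies Theorem~2.1 of \citet{simchowitz18}. Their assumption that $\Ast$ has spectral radius at most one is not needed for the bound. Its role is to ensure that an admissible $k$ exists for large $T$.

\subsection{General Time Series with Linear Responses}\label{sec:general}

Let $(\calF_t)_{t\ge0}$ be a filtration such that $X_t$ is $\calF_t$-measurable and $\eta_t$ is $\calF_{t+1}$-measurable. Excitation is measured by the following condition.

\begin{defn}[{\citealp{simchowitz18}}]
Let $k\ge1$ be an integer, $\Gamsb\succ0$ and $p\in(0,1]$. The covariates satisfy the $(k,\Gamsb,p)$ \emph{block martingale small-ball} (BMSB) condition if, for all $w\in\R^d$ and $j\ge0$, almost surely
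\[
\frac1k\sum_{i=1}^k\Pr\left[\langle w,X_{j+i}\rangle^2\ge w^\top\Gamsb w\;\middle|\;\calF_j\right]\ge p .
\]
\end{defn}

\begin{thm}\label{thm:main}
Let $\delta\in(0,1)$, $\sigma>0$ and $0\prec\Gamsb\preceq\Gambar$. Assume that
\begin{itemize}
\item[(a)] $\Exp[e^{\langle v,\eta_t\rangle}\mid\calF_t]\le e^{\sigma^2|v|^2/2}$ for all $v\in\R^n$ and all $t$;
\item[(b)] the covariates satisfy the $(k,\Gamsb,p)$-BMSB condition;
\item[(c)] $\Pr[\tr(\Gambar^{-1}S)>dT]\le\delta$.
\end{itemize}
Put $L:=\log(1/\delta)+2d\log(10/p)+\log\det(\Gambar\Gamsb^{-1})$. If $T\ge10kL/p$, then with probability at least $1-2\delta$,
\begin{equation}\label{eq:main}
\opnorm{(\ALS-\Ast)\Gamsb^{1/2}}\le18\,\sigma\sqrt{\frac{n+L}{pT}} .
\end{equation}
\end{thm}

This contains Theorem~2.4 of \citet{simchowitz18}, including its constants. That theorem assumes (a), (b), $\Pr[S\npreceq T\Gambar]\le\delta$ and $T\ge10kL/p^2$. It concludes that, with probability at least $1-3\delta$,
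\begin{equation}\label{eq:original}
\opnorm{\ALS-\Ast}\le\frac{90\sigma}{p}\sqrt{\frac{n+d\log(10/p)+\log\det(\Gambar\Gamsb^{-1})+\log(1/\delta)}{T\lambda_{\min}(\Gamsb)}} .
\end{equation}
Those hypotheses imply ours, because $p\le 1$ and $S\preceq T\Gambar$ gives $\tr(\Gambar^{-1}S)\le dT$. Moreover, $n+L$ is at most twice the numerator under the root in \eqref{eq:original}. Hence \eqref{eq:main} gives \eqref{eq:original} with $26/\sqrt p$ in place of $90/p$.

\begin{rem}[Filtrations]
Our indexing is the one under which \citet[Lemma~4.2]{simchowitz18} prove their martingale bound. We use (a) and (b) in separate expectations, so (b) may equally refer to any other filtration to which $(X_t)$ is adapted.
\end{rem}

\begin{rem}[Dependence on $p$]
The powers of $p$ in Theorem~\ref{thm:main} cannot be improved. Take $d=n=k=1$, $\Gamsb=\Gambar=1$, i.i.d.\ Bernoulli$(p)$ covariates, and independent Gaussian noise. Then $S$ is binomial with mean $pT$, and it vanishes with probability at least $1-pT$. Conditionally on a nonzero value of $S$, the error is $\calN(0,\sigma^2/S)$.
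\end{rem}

\subsection{Analysis Techniques}

After rescaling so that $\sigma=1$ and $\Gamsb=I$, we study the function
\begin{equation}\label{eq:F}
F(w):=\frac a2\,|Mw|-w^\top Sw\qquad\text{on the shell}\qquad\calW:=\{w\in\R^d:r\le|w|\le3r\}.
\end{equation}
The radius $r$ is large enough that the small-ball condition makes $\Exp e^{-w^\top Sw}$ very small on $\calW$. The weight $a$ is small enough that the noise term cannot undo this. Only $a$ depends on $n$, which is why $n$ does not appear in the condition on $T$. If $\opnorm{\Delta}>4r/a$, then $F$ is nonnegative somewhere on the middle sphere $|w|=2r$, and this forces $\int_\calW e^F$ far above its mean.

For comparison, the standard route has five steps: a lower-tail bound in a fixed direction, a net or PAC-Bayesian argument that makes it uniform, the self-normalized inequality, the removal of that inequality's regularizer, and a net over the $n$ outputs. Here the first step is a two-line Laplace transform estimate and the last is a one-line average. The middle three are replaced by the integral over $\calW$.

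\section{Theorem~\ref{thm:lds} as a corollary of Theorem~\ref{thm:main}}\label{sec:cor}

Let $\calF_t$ be generated by $\eta_0,\dots,\eta_{t-1}$. Then (a) holds. We check (b) and (c), with $\delta/2$ in place of $\delta$.

For (b) we argue as in \citet{simchowitz18}. Given $\calF_j$, the variable $\langle w,X_{j+i}\rangle$ is Gaussian with variance $\sigma^2w^\top\Gamma_iw$, which is at least $\sigma^2w^\top\Gamma_kw$ when $i\ge k$. Whatever its mean, a Gaussian variable is at least one standard deviation away from zero with probability at least $\Pr[\calN(0,1)\ge1]>1/7$. At least half of the indices $1\le i\le2k$ satisfy $i\ge k$, so the $(2k,\sigma^2\Gamma_k,1/14)$-BMSB condition holds.

For (c), let $Z_t:=\sigma^{-1}\Gamma_T^{-1/2}X_t$. For $t\le T$ we have $Z_t\sim\calN(0,C_t)$ with $C_t\preceq I$, so by convexity
\[
\Exp\exp\Big(\frac1{4T}\sum_{t=1}^T|Z_t|^2\Big)\le\frac1T\sum_{t=1}^T\Exp e^{|Z_t|^2/4}=\frac1T\sum_{t=1}^T\det(I-C_t/2)^{-1/2}\le2^{d/2}.
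\]
Put $\ell:=\log(2/\delta)$, $\kappa:=2+4\ell/d$ and $\Gambar:=\kappa\sigma^2\Gamma_T\succeq\sigma^2\Gamma_k$. Markov's inequality gives
\[
\Pr[\tr(\Gambar^{-1}S)>dT]=\Pr\Big[\sum_{t=1}^T|Z_t|^2>\kappa dT\Big]\le2^{d/2}e^{-d/2-\ell}\le\delta/2 .
\]

Finally, $d\log\kappa\le d(\kappa-1)=d+4\ell$, so
\[
L=\ell+2d\log140+d\log\kappa+\log\det(\Gamma_T\Gamma_k^{-1})\le11d+5\ell+\log\det(\Gamma_T\Gamma_k^{-1})\le15D .
\]
Theorem~\ref{thm:main} therefore applies once $T\ge10\cdot2k\cdot15D\cdot14=4200\,kD$. Since $n=d\le D$, it shows that with probability at least $1-\delta$,
\[
\sqrt{\lambda_{\min}(\Gamma_k)}\,\opnorm{\ALS-\Ast}\le\opnorm{(\ALS-\Ast)\Gamma_k^{1/2}}\le18\sqrt{14\cdot16\,D/T}\le270\sqrt{D/T}.
\]
This proves Theorem~\ref{thm:lds}.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Replace $X_t$ by $\Gamsb^{-1/2}X_t$, $Y_t$ by $Y_t/\sigma$, and $\Gambar$ by $\Gamsb^{-1/2}\Gambar\Gamsb^{-1/2}$. This preserves $L$ and (c), and turns the error into $(\ALS-\Ast)\Gamsb^{1/2}/\sigma$. We may thus assume that $\sigma=1$ and $\Gamsb=I\preceq\Gambar$. Define $F$ and $\calW$ by \eqref{eq:F}, with
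\[
r:=\sqrt{\frac{10L}{pT}},\qquad a:=\sqrt{\frac{L}{2(n+L)}} .
\]
The condition on $T$ says that $kr^2\le1$, and it implies $T\ge10k$. Since $4r/a=\sqrt{320(n+L)/(pT)}$ and $320<18^2$, by (c) it suffices to prove that $\Pr[\calE]\le\delta$, where
\[
\calE:=\big\{\opnorm{\Delta}>4r/a\big\}\cap\big\{\tr(\Gambar^{-1}S)\le dT\big\}.
\]

\begin{lem}\label{lem:upper}
For every fixed $w\in\calW$, we have $\Exp e^{F(w)}\le e^{-2L}$.
\end{lem}

\begin{lem}\label{lem:lower}
On the event $\calE$, we have $\avg_{w\in\calW}e^{F(w)}\ge e^{-2L}/\delta$.
\end{lem}

The theorem follows at once: by Markov's inequality and Tonelli's theorem,
\[
\Pr[\calE]\le\delta e^{2L}\avg_{w\in\calW}\Exp e^{F(w)}\le\delta .
\]

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
By Cauchy--Schwarz, it is enough to show that
\begin{equation}\label{eq:two}
\Exp e^{-w^\top Sw}\le e^{-5L}\qquad\text{and}\qquad\Exp e^{a|Mw|-w^\top Sw}\le e^{L}.
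\end{equation}
For the first bound, apply in turn convexity, condition (b) with $|w|\ge r$, and the inequality $1-e^{-x}\ge0.6x$ on $[0,1]$:
\[
\Exp\Big[e^{-\sum_{i=1}^k\langle w,X_{j+i}\rangle^2}\,\Big|\,\calF_j\Big]
\le\frac1k\sum_{i=1}^k\Exp\Big[e^{-k\langle w,X_{j+i}\rangle^2}\,\Big|\,\calF_j\Big]
\le1-p(1-e^{-kr^2})\le e^{-0.6pkr^2}.
\]
The sum $w^\top Sw$ contains $\lfloor T/k\rfloor\ge0.9T/k$ consecutive blocks of this form. The tower property therefore gives $\Exp e^{-w^\top Sw}\le e^{-0.54pTr^2}\le e^{-5L}$.

For the second bound, fix $z\in\R^d$ and $v\in2B_n$. By (a), the $t$-th factor in the following product has mean at most one given $\calF_t$, so
\begin{equation}\label{eq:supermart}
\Exp e^{\langle v,Mz\rangle-2z^\top Sz}=\Exp\prod_{t=1}^Te^{\langle z,X_t\rangle\langle v,\eta_t\rangle-2\langle z,X_t\rangle^2}\le1 .
\end{equation}
For $x\ne0$, the unit ball centered at $x/|x|$ occupies a fraction $2^{-n}$ of $2B_n$. Jensen's inequality on that ball gives $\avg_{v\in2B_n}e^{\langle v,x\rangle}\ge2^{-n}e^{|x|}$, which also holds for $x=0$. Averaging \eqref{eq:supermart} over $v$ thus yields $\Exp e^{|Mz|-2z^\top Sz}\le2^n$. Now take $z=w/(2a)$. Since $2a^2=L/(n+L)\le1$, Jensen's inequality gives
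\[
\Exp e^{a|Mw|-w^\top Sw}=\Exp\Big[\big(e^{|Mz|-2z^\top Sz}\big)^{2a^2}\Big]\le2^{2a^2n}\le e^L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Choose unit vectors $u,v$ with $v^\top\Delta=\opnorm{\Delta}\,u^\top$. The normal equations \eqref{eq:normal} give $|Mu|\ge v^\top\Delta Su=\opnorm{\Delta}\,u^\top Su$. Hence, on $\calE$, the point $w_0:=2ru$ satisfies
\[
F(w_0)\ge r\,\big(a\opnorm{\Delta}-4r\big)\,u^\top Su\ge0 .
\]
Let $K:=\sqrt{L/T}\;\Gambar^{-1/2}B_d$. Since $\Gambar\succeq I$ and $L/T\le r^2$, we have $K\subseteq rB_d$, and so $w_0+K\subseteq\calW$. The uniform distribution on $B_d$ is centered, with covariance at most $I/d$. Using convexity of the norm and expanding the quadratic term, we get
\[
\avg_{h\in K}F(w_0+h)\ge F(w_0)-\avg_{h\in K}h^\top Sh\ge-\frac{L}{dT}\tr(\Gambar^{-1}S)\ge-L .
\]
By Jensen's inequality, $\int_\calW e^F\ge\int_{w_0+K}e^F\ge e^{-L}\vol(K)$. The lemma follows because
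\[
\frac{\vol(\calW)}{\vol(K)}\le\frac{\vol(3rB_d)}{\vol(K)}=\Big(\frac{90}{p}\Big)^{d/2}(\det\Gambar)^{1/2}\le\Big(\frac{10}{p}\Big)^{2d}\det\Gambar=\delta e^L.\qedhere
\]
\end{proof}

\section{Discussion and future work}

We have recovered both forms of the main upper bound of \citet{simchowitz18} from one pointwise moment estimate and one volume comparison. Their minimax lower bounds and their specialized scalar analysis are separate results, which we have not revisited. The proof suggests two questions.
\begin{itemize}
\item The small-ball condition is used only to obtain the first inequality in \eqref{eq:two}, so any process satisfying that inequality on $\calW$ can be treated in the same way. Can sharper Laplace transform estimates for particular systems reduce the term $\log\det(\Gamma_T\Gamma_k^{-1})$, which enters only through the final volume ratio?
\item The average over $2B_n$ treats all output directions alike. For anisotropic noise, \citet{zhou26} show that bounds of the present form can overstate the error. It would be interesting to know whether averaging over other convex bodies recovers their rates.
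\end{itemize}

\end{document}
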